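# A Short Proof for Packing Element-Disjoint Steiner Trees

Claude

*Autonomous unpublished manuscript*

Cheriyan and Salavatipour gave a randomized $O(\log n)$-approximation algorithm for packing element-disjoint Steiner trees in an undirected graph with $n$ nodes and terminal set $T$. Their guarantee holds against the fractional optimum and allows nonnegative integer capacities on the nonterminal nodes. We give a short proof of the whole theorem, with the known sharper guarantee $O(\log |T|)$, for all instances with at least two terminals and a finite optimum. The only result quoted is the max-flow min-cut theorem with its algorithm. The main simplification is in the reduction to bipartite graphs, which follows from the fact that a graph or its complement is connected.

Key Words and Phrases: Packing, Steiner trees, Element connectivity, Approximation algorithms

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with $n$ nodes, and let $T\subseteq V$ be a set of $m\ge 2$ *terminals*. The remaining nodes are *white*, and so is any edge joining two of them. A *Steiner tree* is a tree in $G$ that contains $T$. The problem **IUV** asks for as many Steiner trees as possible, no two of which share an *element*, that is, an edge or a white node.

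Cheriyan and Salavatipour [2007] gave a randomized $O(\log n)$-approximation algorithm for **IUV**, matching the hardness bound of [Cheriyan and Salavatipour 2006]. Their proof has three steps. A lemma of Hind and Oellermann [1996] removes the white edges. A random colouring, inspired by [Feige et al. 2002], packs trees in the resulting bipartite graph. Capacities are then handled either by approximately solving a linear program or by a scaling argument due to a referee.

Later work generalized the first two steps. Chekuri and Korula [2014] showed that the reduction can preserve the connectivity of every pair of terminals; another proof is in [Chekuri et al. 2015]. Călinescu, Chekuri and Vondrák [2009] extended the second step to polymatroids and derandomized it, which gives a deterministic $O(\log m)$-approximation for **IUV**. Recent work on that setting includes [Chandrasekaran et al. 2025; Bérczi et al. 2026]. The contribution of this note is a simpler proof, and none of its bounds is new.

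In *capacitated* **IUV**, each white node $v$ has a nonnegative integer capacity $c_v$, written in binary, and edges may be used freely. With one variable for each Steiner tree $F$, the problem is

$$
\max\Big\{\sum_F x_F \;:\; \sum_{F\ni v}x_F\le c_v \ \text{ for all } v\in V-T,\quad x_F\in\mathbb Z_{\ge0}\Big\}. \tag{1}
$$

A solution is output as a list of trees with multiplicities. The *fractional* problem allows real $x_F\ge 0$. As usual, we express **IUV** and its fractional version in this form by subdividing each edge between two terminals with a white node and setting all capacities to one. Every edge then has a white end, so trees that share no white node share no element.

If $G[T]$ is connected, then (1) is unbounded, because a spanning tree of $G[T]$ can be taken any number of times. This does not happen for **IUV** after the subdivision. *From now on, $G[T]$ is disconnected.*

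A *separator* is a set $X$ of white nodes such that $T$ does not lie in one component of $G-X$. For example, $V-T$ is a separator. Let $\lambda$ be the least total capacity of a separator. Every Steiner tree meets every separator, so the fractional optimum is at most $\lambda$.

**THEOREM 1.1.** *There is a polynomial-time randomized algorithm that, given an instance of (1) with $G[T]$ disconnected, finds an integral solution of value at least $\lambda/(48\ln m)$ with probability at least $1-2^{-n}$. This value is within a factor $O(\log m)$, and hence $O(\log n)$, of the fractional optimum, both (a) for* **IUV** *and (b) for capacitated* **IUV**.

This contains both parts of Theorem 1.1 of [Cheriyan and Salavatipour 2007].

Let $\kappa(G)$ be the least number of nodes in a separator. Call a set $S$ of white nodes a *connector* if $T$ lies in one component of $G[T\cup S]$. Any spanning tree of that component is a Steiner tree. Following the source, we call a graph *bipartite* if it has no white edge. We use two standard consequences of the max-flow min-cut theorem, with terminals and edges given infinite capacity:

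- The numbers $\lambda$ and $\kappa(G)$ can be computed in polynomial time.
- (Menger's theorem.) If $\kappa(G)\ge k$, then any two terminals are joined by $k$ paths, no two of which share a white node. A path without white nodes may be repeated.

The simplest earlier proof that we know combines the source's proof of the reduction, the sampling argument of Călinescu et al., and the referee's scaling. We keep these three steps, with the following changes.

*The reduction (Section 2).* The source supposes that deleting an edge and contracting it both fail. It extracts a cut from each failure, counts paths against the two cuts, and treats three cases for the positions of the terminals. Chekuri and Korula obtain their stronger statement by uncrossing two such cuts. Our proof is direct and needs neither the two cuts nor that case analysis. It starts from an observation about a single pair of terminals, which Chekuri and Korula make in passing. It ends by joining terminals through other terminals, as the source also does. The point is that nothing is needed in between. We have not seen this proof elsewhere, although we have not consulted the proofs in [Hind and Oellermann 1996] and [Chekuri et al. 2015].

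*The bipartite case (Section 3).* We cut a random permutation into blocks and track one expectation. This idea is due to Călinescu et al. We apply it directly to the number of components, the quantity tracked in the source, so polymatroids are not needed.

*Capacities (Section 4).* The referee's argument treats small connectivity separately, deletes nodes of small capacity, and rescales by the least remaining capacity. We replace these operations by a single rounding, which covers (a) and (b) together.

## 2. REDUCTION TO BIPARTITE IUV

**THEOREM 2.1** (Hind and Oellermann). *If $\kappa(G)\ge k$ and $e$ is a white edge, then $\kappa(G-e)\ge k$ or $\kappa(G/e)\ge k$.*

PROOF. For each pair of terminals, fix $k$ paths as in Menger's theorem. Colour the pair *red* if none of its paths uses $e$, and *blue* otherwise. The paths of a red pair survive in $G-e$. The paths of a blue pair survive in $G/e$ and still share no white node, because both ends of $e$ lie on the same path.

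A graph or its complement is connected, so the pairs of one colour form a connected graph on $T$. Let $H$ be $G-e$ if that colour is red, and $G/e$ if it is blue. Deleting fewer than $k$ white nodes from $H$ leaves a path for every pair of that colour, and so leaves $T$ in one component. Hence $\kappa(H)\ge k$. $\square$

Given a graph with $\kappa\ge k$, repeatedly pick a white edge, delete it if this keeps $\kappa\ge k$, and contract it otherwise. In polynomial time we reach a bipartite graph $G^*$ with $\kappa(G^*)\ge k$ and $G^*[T]=G[T]$. Its white nodes stand for disjoint connected sets of white nodes of $G$. Thus disjoint connectors of $G^*$ expand to disjoint connectors of $G$.

## 3. PACKING IN BIPARTITE IUV

**THEOREM 3.1.** *Let $G$ be bipartite, with $G[T]$ disconnected and $\kappa(G)\ge k\ge1$. A polynomial-time randomized algorithm finds at least $k/(24\ln m)$ disjoint connectors with probability at least $1/2$.*

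PROOF. Let $N$ be the number of white nodes. They form a separator, so $N\ge k$. Put
$$\ell=\min\{N,\ \lceil (4N/k)\ln m\rceil\}\le (6N/k)\ln m .$$
The algorithm orders the white nodes uniformly at random, cuts off $\lfloor N/\ell\rfloor$ consecutive blocks of $\ell$ nodes, and returns the blocks that are connectors. Each block is a uniformly random set of $\ell$ white nodes.

**LEMMA 3.2.** *A uniformly random set of $\ell$ white nodes fails to be a connector with probability at most $1/4$.*

PROOF. The set of all white nodes is a connector, since $k\ge1$. So assume $\ell<N$, which gives $\ell\ge(4N/k)\ln m$.

For a set $S$ of white nodes, let $d(S)$ count the components of $G[T\cup S]$ that contain a terminal. Suppose that $d=d(S)\ge2$. Call a white node outside $S$ *useful* if it is adjacent to at least two of these $d$ components.

Let $C$ be one of the $d$ components. Since there are no white edges, a path from a terminal in $C$ to a terminal outside $C$ must leave $C$ through a useful node. Thus the useful neighbours of $C$ form a separator, and there are at least $k$ of them.

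Now add to $S$ a uniformly random white node $v\notin S$. Each of the $d$ components merges with another with probability at least $k/N$. Merging $a\ge2$ components lowers their number by $a-1\ge a/2$. The expected decrease in $d$ is therefore at least $kd/(2N)$, and so
$$
\mathrm E\big[d(S+v)-1\big]\le\Big(1-\frac{k}{2N}\Big)\big(d(S)-1\big). \tag{2}
$$
This also holds when $d(S)=1$, as both sides are then zero.

Draw the random set $S$ one node at a time, starting from $d(\emptyset)\le m$. Applying (2) at each of the $\ell$ steps gives
$$
\Pr[d(S)\ge2]\le \mathrm E[d(S)-1]\le (m-1)\,e^{-k\ell/(2N)}\le\frac{m-1}{m^2}\le\frac14. \qquad\square
$$

By Markov's inequality applied to the number of failed blocks, at least half of the blocks are connectors with probability at least $1/2$. The number of blocks is $\lfloor N/\ell\rfloor\ge N/(2\ell)\ge k/(12\ln m)$. This proves Theorem 3.1. $\square$

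## 4. IUV WITH AND WITHOUT CAPACITIES

We now prove Theorem 1.1. Assume $\lambda\ge1$, since otherwise the empty solution suffices. Put
$$
u=\Big\lceil\frac{\lambda}{2n}\Big\rceil,\qquad c'_v=\Big\lfloor\frac{\min\{c_v,\lambda\}}{u}\Big\rfloor\le 2n .
$$
Form a graph $G'$ with $c'_v$ copies of each white node $v$ and one copy of each terminal, in which two copies are adjacent exactly when their originals are. It has at most $2n^2$ nodes, and $G'[T]=G[T]$. For unit capacities, $u=1$ and $G'=G$.

We claim that $\kappa(G')\ge\lambda/(2u)$. Let $X'$ be a separator of $G'$. Let $X$ consist of the white nodes of $G$ that have no copy outside $X'$, including those with $c'_v=0$. Every path of $G-X$ has a copy in $G'-X'$, so $X$ is a separator of $G$. Hence $\sum_{v\in X}\min\{c_v,\lambda\}\ge\lambda$. Rounding down to a multiple of $u$ loses at most $u-1<\lambda/(2n)$ at each node, so
$$
u|X'|\ \ge\ \sum_{v\in X}u\,c'_v\ \ge\ \lambda-n(u-1)\ >\ \lambda/2 ,
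$$
as claimed.

Apply the reduction of Section 2 to $G'$ with $k=\kappa(G')\ge1$. Run the algorithm of Theorem 3.1 on the resulting graph $n$ times independently, and keep the best outcome. With probability at least $1-2^{-n}$, it expands to at least $\lambda/(48u\ln m)$ disjoint connectors of $G'$.

Replacing copies by their originals turns these into a list of connectors of $G$ in which each white node $v$ occurs at most $c'_v$ times. For each entry of the list, take a corresponding Steiner tree with multiplicity $u$. The load on $v$ is at most $uc'_v\le c_v$, and the total value is at least $\lambda/(48\ln m)$. Every step takes time polynomial in the input length. Since the fractional optimum is at most $\lambda$, parts (a) and (b) follow. $\square$

## 5. CONCLUDING REMARKS

The reduction loses nothing and the rounding loses a factor of at most two, so the logarithm enters only through (2). We have not tried to optimize the constant. The two-colour argument of Section 2 preserves the minimum connectivity over all pairs of terminals, which is all that tree packing needs. It does not by itself give the stronger pairwise statement of Chekuri and Korula.
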